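\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\DLP}{\mathrm{DLP}}
\newcommand{\NLP}{\mathrm{NLP}}
\newcommand{\pr}[1]{\textnormal{\textsc{#1}}}

\title{Eliminating Disjunction with Auxiliary Predicates\\ over Infinite Structures: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Zhang showed that, under the stable model semantics and over infinite structures, every finite disjunctive logic program is equivalent to a normal one with auxiliary symbols. This paper gives a short proof through a new translation with five rule schemata. The proof uses only the definition of stable models, propositional compactness, and a count of finite subsets. It covers function symbols and domains of every infinite cardinality, and a small modification makes all the new predicates at most binary. Their reduction of the same question for arbitrary structures to finite structures is also recovered.
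\end{abstract}

\section{Introduction}

A disjunctive logic program may have several alternatives in the head of a rule, whereas a normal program has at most one. Under the stable model semantics~\cite{GL88}, the difference lies in the test for minimality. For a normal program this test computes a least fixed point. For a disjunctive program it has to exclude every proper subset of the candidate model.

Whether the harder test brings more expressive power depends on the structures considered. Working with the general stable model semantics~\cite{FLL11}, Zhang and Zhang~\cite[Theorem~1 and Corollary~1]{ZZ13} showed that it does not over infinite structures, provided that auxiliary symbols are allowed. Their translation codes ground clauses as nested lists, programs the operations on such lists, simulates a progression semantics on the codes, and decodes the result by shifting. Its correctness rests on a completeness theorem for the progression, a splitting lemma, and separate arguments for the simulation and the decoding.

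We prove their theorem with a different translation, which needs none of these tools. Domain elements serve as names for the cofinite subsets of the candidate model, and one recursive unary predicate marks the subsets that include no model of the reduct. The whole argument contains one induction, on the size of a finite set of ground rules. Section~3 gives this proof, and then shows that new predicates of arity at most two suffice over infinite structures. Section~4 deduces another theorem of~\cite{ZZ13}: with auxiliary predicates, the two kinds of programs are equally expressive over arbitrary structures exactly when they are so over finite ones. The results of~\cite{ZZ13} that concern only finite structures are neither used nor reproved here.

\section{Preliminaries}

Vocabularies may contain predicates and functions of any arity, including zero. The domain of a structure $\A$ is written $A$. For a set $\tau$ of predicates, a {\em ground $\tau$-atom} is an expression $P(\bar a)$ with $P\in\tau$ and $\bar a$ a tuple over $A$ of the right length. The set of those true in $\A$ is $\pr{Ins}(\A,\tau)$. A set of ground atoms is identified with the truth assignment that makes exactly its members true. The classes of finite and infinite structures are $\mathsf{FIN}$ and $\mathsf{INF}$.

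We assume the axiom of choice and use two textbook facts. First, an unsatisfiable set of propositional formulae, of any cardinality, has a finite unsatisfiable subset ({\em compactness}). Second, if $A$ is infinite, then both $A\times A$ and the set of finite subsets of $A$ have cardinality $|A|$.

\subsection{Logic Programs}

A {\em disjunctive logic program} $\Pi$ is a finite set of rules. The body of a rule is a finite conjunction of literals, and its head is a finite disjunction of atoms other than equalities. A rule with empty head, written $\bot$, is a {\em constraint}. If no head has more than one atom, $\Pi$ is {\em normal}. A predicate is {\em intensional} if it appears in some head, and {\em extensional} otherwise. Let $\tau$ be the set of intensional predicates. We display a rule $\gamma$ as
\[
\gamma^-\wedge\beta_1\wedge\dots\wedge\beta_k\;\rightarrow\;\eta_1\vee\dots\vee\eta_l\qquad(k,l\ge0),
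\]
where the $\beta_i$ are the unnegated $\tau$-atoms of the body and $\gamma^-$ is the conjunction of its other literals.

Write $\varphi$ for the conjunction of the universal closures of the rules. Take a predicate variable $P^*$ for each $P\in\tau$, and obtain $\varphi^*$ from $\varphi$ by putting $P^*$ for $P$ in all the $\beta_i$ and $\eta_j$. The {\em stable models} of $\Pi$ are the models of
\[
\SM(\Pi)\;=\;\varphi\wedge\forall\tau^*(\tau^*<\tau\rightarrow\neg\varphi^*),
\]
where $\tau^*<\tau$ says that each $P^*$ is included in $P$ and that some inclusion is proper.

As in~\cite{ZZ13}, $\DLP$ consists of the sentences $\exists\sigma\,\SM(\Pi)$ with $\sigma$ a finite set of predicates. These are called {\em auxiliary}, and may be intensional or extensional. Requiring $\Pi$ to be normal gives $\NLP$. We write $\DLP\simeq_{\mathcal C}\NLP$ if each sentence of either class is equivalent, over the structures in $\mathcal C$, to a sentence of the other. The subscript is omitted when $\mathcal C$ contains all structures.

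\subsection{Reducts}

Given $\A$ and an assignment $\alpha$, let $\vartheta[\alpha]$ be the ground atom obtained by evaluating the arguments of the atom $\vartheta$. The {\em reduct} $\Pi^{\A}$ consists of the propositional rules
\[
\beta_1[\alpha]\wedge\dots\wedge\beta_k[\alpha]\rightarrow\eta_1[\alpha]\vee\dots\vee\eta_l[\alpha]
\]
for all $\gamma\in\Pi$ and all $\alpha$ that satisfy $\gamma^-$ in $\A$. We write such a rule as $U\to V$, with $U$ and $V$ the finite sets of its body and head atoms. A set $N$ violates it iff $U\subseteq N$ and $V\cap N=\emptyset$. The following well-known fact restates the definition of $\SM$.

\begin{prop}\label{prop:reduct}
$\A$ is a stable model of $\Pi$ iff $\pr{Ins}(\A,\tau)$ is an inclusion-minimal model of $\Pi^{\A}$.
\end{prop}

\begin{proof}
An interpretation of $\tau^*$ is a set $N$ of ground $\tau$-atoms. It satisfies $\varphi^*$ iff $N\models\Pi^{\A}$, and it satisfies $\tau^*<\tau$ iff $N\subsetneq\pr{Ins}(\A,\tau)$. Likewise, $\varphi$ holds iff $\pr{Ins}(\A,\tau)\models\Pi^{\A}$.
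\end{proof}

A ground rule with empty head that holds in a set also holds in its subsets. Hence adding a constraint to a program just discards the stable models that violate the constraint classically.

\section{Infinite Structures}

Call a set $S$ of ground atoms {\em dead} if no subset of $S$ is a model of $\Pi^{\A}$. A model $M$ of $\Pi^{\A}$ is minimal exactly when $M\setminus\{p\}$ is dead for every $p\in M$. The translation verifies this by repeated use of one inference:
\begin{quote}
if a rule $U\to V$ of $\Pi^{\A}$ has $V\cap S=\emptyset$, and $S\setminus\{p\}$ is dead for every $p\in U$, then $S$ is dead.
\end{quote}
Starting from $M$, only cofinite subsets of $M$ arise, and an infinite domain has enough elements to name all of them.

\begin{exa}
Take the rules $p\vee q$, $\;p\to q$ and $q\to p$, and let $M=\{p,q\}$. The first rule has empty body and shows that $\emptyset$ is dead. The second then shows that $\{p\}$ is dead, and the third that $\{q\}$ is dead. So $M$ is minimal.
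\end{exa}

We turn to the translation. Let $\Pi$ be a disjunctive program with set $\tau$ of intensional predicates. Let $\varsigma$ consist of new unary predicates $\pr{root}$ and $\pr{dead}$ and, for each $n$-ary $P\in\tau$, new predicates $\pr{in}_P$ and $\pr{del}_P$ of arities $n+1$ and $n+2$. For an atom $\vartheta=P(\bar u)$, ground or not, we abbreviate $\pr{in}_P(\bar u,s)$ to $\pr{in}(\vartheta,s)$ and $\pr{del}_P(\bar u,s,t)$ to $\pr{del}(\vartheta,s,t)$.

The normal program $\Pi^\flat$ has the following rules, for all $\gamma\in\Pi$ and $P,Q\in\tau$. The variables $s,t,t_i,\bar x,\bar y$ are distinct and do not occur in $\Pi$.
\begin{align}
\gamma^-\wedge\bigwedge_{i\le k}\beta_i\wedge\bigwedge_{j\le l}\neg\eta_j&\rightarrow\bot\label{r1}\\
\pr{root}(s)\wedge P(\bar x)\wedge\neg\pr{in}(P(\bar x),s)&\rightarrow\bot\label{r2}\\
\left[\begin{aligned}
&\pr{del}(P(\bar x),s,t)\wedge P(\bar x)\not\approx Q(\bar y)\\
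&\quad\wedge\pr{in}(Q(\bar y),s)\wedge\neg\pr{in}(Q(\bar y),t)
\end{aligned}\right]&\rightarrow\bot\label{r3}\\
\gamma^-\wedge\bigwedge_{j\le l}\neg\pr{in}(\eta_j,s)\wedge\bigwedge_{i\le k}\bigl(\pr{del}(\beta_i,s,t_i)\wedge\pr{dead}(t_i)\bigr)&\rightarrow\pr{dead}(s)\label{r4}\\
\pr{root}(s)\wedge\pr{del}(P(\bar x),s,t)\wedge\pr{dead}(t)&\rightarrow P(\bar x)\label{r5}
\end{align}
In (\ref{r3}), $P(\bar x)\not\approx Q(\bar y)$ says that the two ground atoms differ. Formally, this conjunct is omitted if $P$ and $Q$ are different predicates. If they are the same $n$-ary predicate, (\ref{r3}) stands for $n$ rules, the $i$-th of which has $\neg\,x_i=y_i$ in its place.

Informally, $\pr{in}$ guesses which set each element names, $\pr{root}$ guesses names for the candidate model, and $\pr{del}$ guesses the result of deleting an atom. All three are extensional. Rule (\ref{r1}) checks that the candidate is a model, and (\ref{r2}) and (\ref{r3}) check the guesses. Rule (\ref{r4}) is the inference above. Rule (\ref{r5}) derives an atom when deleting it from the candidate leaves a dead set.

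\begin{thm}\label{thm:main}
For every disjunctive logic program $\Pi$, the sentences $\SM(\Pi)$ and $\exists\varsigma\,\SM(\Pi^\flat)$ are equivalent over infinite structures. The second implies the first over all structures.
\end{thm}

\begin{proof}
If $\Pi$ is empty, so is $\Pi^\flat$, and there is nothing to prove. Otherwise the intensional predicates of $\Pi^\flat$ are $\pr{dead}$ and the members of $\tau$.

We begin by reading off what stability means for $\Pi^\flat$. Let $\A$ be a structure for the vocabulary of $\Pi$, and let $\B$ expand it by interpretations of $\varsigma$. Let $p$ range over ground $\tau$-atoms and $a,b$ over $A$. Put
\[
M=\pr{Ins}(\A,\tau),\qquad D=\pr{dead}^{\B},\qquad S_a=\{p:\B\models\pr{in}(p,a)\}.
\]
The constraints (\ref{r1})--(\ref{r3}) say, respectively:
\begin{itemize}
\item[(C1)] $M\models\Pi^{\A}$;
\item[(C2)] if $\pr{root}(a)$, then $M\subseteq S_a$;
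\item[(C3)] if $\pr{del}(p,a,b)$, then $S_a\setminus\{p\}\subseteq S_b$.
\end{itemize}
For a set $N$ of ground $\tau$-atoms and a set $E\subseteq A$, call the pair $(N,E)$ {\em closed} if $N\cup\{\pr{dead}(a):a\in E\}$ satisfies the reduct of (\ref{r4}) and (\ref{r5}) relative to $\B$. This means:
\begin{itemize}
\item[(C4)] if $U\to V$ is in $\Pi^{\A}$, $V\cap S_a=\emptyset$, and for each $p\in U$ there is $b\in E$ with $\pr{del}(p,a,b)$, then $a\in E$;
\item[(C5)] if $\pr{root}(a)$, $\pr{del}(p,a,b)$ and $b\in E$, then $p\in N$.
\end{itemize}
The componentwise intersection of two closed pairs is closed, so a minimal closed pair is the least one. By Proposition~\ref{prop:reduct}, therefore, {\em $\B$ is a stable model of $\Pi^\flat$ iff {\em (C1)--(C3)} hold and $(M,D)$ is the least closed pair.}

\medskip
``$\Longleftarrow$'': Let $\B$ be a stable model of $\Pi^\flat$, finite or infinite. By (C1), $M$ is a model of $\Pi^{\A}$. Take any model $N\subseteq M$ of $\Pi^{\A}$, and put $E=\{a:N\not\subseteq S_a\}$. Observe that
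\begin{equation}\label{eq:key}
\text{if $N\subseteq S_a$, $\pr{del}(p,a,b)$ and $b\in E$, then $p\in N$,}
\end{equation}
since otherwise (C3) would give $N\subseteq S_a\setminus\{p\}\subseteq S_b$.

The pair $(N,E)$ satisfies (C5), by (\ref{eq:key}) and because $\pr{root}(a)$ implies $N\subseteq M\subseteq S_a$. Suppose that the premise of (C4) holds but $a\notin E$. Then $N\subseteq S_a$, so $V\cap N=\emptyset$, and $U\subseteq N$ by (\ref{eq:key}). This contradicts $N\models\Pi^{\A}$. Hence $(N,E)$ is closed, and $M\subseteq N$ because $(M,D)$ is least. Thus $M$ is a minimal model of $\Pi^{\A}$, and $\A$ is a stable model of $\Pi$.

\medskip
``$\Longrightarrow$'': Let $\A$ be an infinite stable model of $\Pi$. Since $|M|\le|A|$, the set $M$ has at most $|A|$ finite subsets. So there is a map $a\mapsto S_a$ from $A$ onto the family of cofinite subsets of $M$. Define $\B$ by
\begin{align*}
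\pr{in}(p,a)&\iff p\in S_a, & \pr{root}(a)&\iff S_a=M,\\
\pr{del}(p,a,b)&\iff S_b=S_a\setminus\{p\}, & \pr{dead}(a)&\iff S_a\ne M.
\end{align*}
Conditions (C1)--(C3) are immediate. If $S_a=M$, $\pr{del}(p,a,b)$ and $b\in D$, then $M\setminus\{p\}\neq M$, so $p\in M$. This proves (C5) for $(M,D)$. It also proves (C4): if the premise held with $a\notin D$, we would have $U\subseteq M$ and $V\cap M=\emptyset$, against (C1). So $(M,D)$ is closed. To see that it is least, let $(N,E)$ be any closed pair.

\smallskip
\noindent{\em Claim.} If $F\subseteq\Pi^{\A}$ is finite and no subset of $S_a$ satisfies $F$, then $a\in E$.
\smallskip

We use induction on $|F|$, for all $a$ at once. The set $S_a$ itself violates some rule $r=(U\to V)$ of $F$. In particular $F\neq\emptyset$ and $V\cap S_a=\emptyset$. Given $p\in U$, choose $b$ with $S_b=S_a\setminus\{p\}$. Every subset of $S_b$ lacks $p$ and so satisfies $r$. Therefore no subset of $S_b$ satisfies $F\setminus\{r\}$, and $b\in E$ by induction. Now (C4) gives $a\in E$, which proves the claim.

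If $a\in D$, then $S_a\subsetneq M$. As $M$ is a minimal model, $\Pi^{\A}\cup\{\neg p:p\notin S_a\}$ is unsatisfiable. Compactness supplies a set $F$ as in the claim, so $a\in E$. Thus $D\subseteq E$. Finally, given $p\in M$, choose $a,b$ with $S_a=M$ and $S_b=M\setminus\{p\}$. Then $b\in D\subseteq E$, and (C5) gives $p\in N$. Thus $M\subseteq N$, and $\B$ is a stable model of $\Pi^\flat$.
\end{proof}

\begin{rem}
Infinity was used only to obtain the surjection $a\mapsto S_a$. On a finite domain such a map exists just when $2^{|M|}\le|A|$.
\end{rem}

Prefixing $\exists\sigma$ to both sentences of Theorem~\ref{thm:main}, and noting that $\NLP\subseteq\DLP$, we obtain the result of Zhang and Zhang.

\begin{cor}
$\DLP\simeq_{\mathsf{INF}}\NLP$.
\end{cor}

The new predicates of~\cite{ZZ13} have arity at most three, while the arities in $\varsigma$ depend on $\Pi$. The corollary does not need a bound, but one is easily added.

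\begin{prop}\label{prop:binary}
From a disjunctive program $\Pi$ one can compute in polynomial time a normal program $\Pi'$ and a set $\varsigma'$ of new predicates of arity at most two such that $\SM(\Pi)$ and $\exists\varsigma'\,\SM(\Pi')$ are equivalent over infinite structures.
\end{prop}

\begin{proof}
Take new binary predicates $\pr{fst}$, $\pr{snd}$ and $\pr{ok}$, and let $J(x,y,z)$ abbreviate $\pr{fst}(z,x)\wedge\pr{snd}(z,y)$. The stable models of
\begin{gather*}
J(x,y,z)\to\pr{ok}(x,y),\qquad\neg\pr{ok}(x,y)\to\bot,\\
J(x,y,z)\wedge J(x,y,z')\wedge\neg\,z=z'\to\bot
\end{gather*}
are the structures in which $\pr{ok}$ is $A^2$ and $J$ is the graph of a function $f:A^2\to A$. Define $f_1(a)=a$ and $f_{n+1}(\bar a,b)=f(f_n(\bar a),b)$.

For each $X$ among the $\pr{in}_P$ and $\pr{del}_P$, take a new unary predicate $X'$. In $\Pi^\flat$, replace each occurrence of an atom $X(u_1,\dots,u_n)$, negated or not, by $X'(z_n)$, and add to the same body the conjuncts
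\[
z_1=u_1\wedge J(z_1,u_2,z_2)\wedge\dots\wedge J(z_{n-1},u_n,z_n),
\]
with fresh variables $z_i$ for each occurrence. Let $\Pi'$ consist of these modified rules and the three rules above, and let $\varsigma'$ consist of its predicates that do not occur in $\Pi$. The construction takes polynomial time.

The reducts of the two parts share no atom, so a structure is stable for $\Pi'$ iff it is stable for both parts. When $J$ is the graph of $f$, the modified rules have the same reduct as $\Pi^\flat$ has with each $n$-ary $X$ read as $f_n^{-1}(X')$. Hence $\exists\varsigma'\,\SM(\Pi')$ implies $\exists\varsigma\,\SM(\Pi^\flat)$.

For the converse on an infinite domain, choose an injective $f$. Interpret $\pr{fst}$ as $\{(f(a,b),a):a,b\in A\}$ and $\pr{snd}$ as $\{(f(a,b),b):a,b\in A\}$. Then $J$ is the graph of $f$, and any $n$-ary relation $X$ equals $f_n^{-1}(X')$ for $X'=f_n(X)$. Now apply Theorem~\ref{thm:main}.
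\end{proof}

\section{Arbitrary Structures}

We next recover Theorem~3 of~\cite{ZZ13}, following its idea of combining one program for finite domains with another for infinite ones. Since our translation is sound on every structure, only finiteness has to be tested.

\begin{lem}\label{lem:closure}
Up to equivalence, $\NLP$ is closed under conjunction and disjunction. It contains a sentence $\mathit{fin}$ whose models are exactly the finite structures.
\end{lem}

\begin{proof}
Consider $\exists\sigma_i\,\SM(\Pi_i)$ in $\NLP$, for $i=1,2$. If an intensional predicate $P$ of $\Pi_i$ is not in $\sigma_i$, rename it in $\Pi_i$ to a new auxiliary predicate $P'$, and add the constraints $P(\bar x)\wedge\neg P'(\bar x)\to\bot$ and $P'(\bar x)\wedge\neg P(\bar x)\to\bot$. This gives an equivalent sentence. We may thus assume that $\sigma_i$ contains all intensional predicates of $\Pi_i$ and, after renaming, that none of its members occurs in the other program. The two reducts then share no atom, so $\exists\sigma_1\exists\sigma_2\,\SM(\Pi_1\cup\Pi_2)$ expresses the conjunction.

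For the disjunction, take a new nullary auxiliary predicate $q$. Before forming the union, add $q$ to every body in $\Pi_1$ and $\neg q$ to every body in $\Pi_2$. A structure in which $q$ is true is stable for the union iff it is stable for $\Pi_1$ and the intensional predicates of $\Pi_2$ are empty. The case where $q$ is false is symmetric. Quantifying $q$, $\sigma_1$ and $\sigma_2$ gives the disjunction.

Lastly, the stable models of
\begin{gather*}
R(x,y)\wedge R(x,z)\wedge\neg\,y=z\to\bot,\qquad\neg T(x,y)\to\bot,\\
R(x,y)\to T(x,y),\qquad T(x,y)\wedge R(y,z)\to T(x,z)
\end{gather*}
are those in which $R$ is a partial function whose transitive closure $T$ is $A^2$. This says that $R$ is a single finite cycle through all of $A$. Quantifying $R$ and $T$ gives $\mathit{fin}$.
\end{proof}

\begin{thm}
$\DLP\simeq\NLP$ iff $\DLP\simeq_{\mathsf{FIN}}\NLP$.
\end{thm}

\begin{proof}
Only the direction from right to left needs proof. Let $\theta\in\DLP$, and let $\chi\in\NLP$ be equivalent to $\theta$ over finite structures. Theorem~\ref{thm:main} gives $\psi\in\NLP$ that implies $\theta$ everywhere and is equivalent to it over infinite structures. Then $\theta$ is equivalent to $\psi\vee(\mathit{fin}\wedge\chi)$ over all structures, and Lemma~\ref{lem:closure} applies.
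\end{proof}

\section{Related Works and Conclusion}

For queries over Herbrand structures with function symbols, the equal expressive power of normal and disjunctive programs follows from work of Schlipf~\cite{Sch95} and of Eiter and Gottlob~\cite{EG97}. The theorem for all infinite structures is due to Zhang and Zhang~\cite{ZZ13}, whose translation has twenty-four rule schemata. Their later preprint~\cite{ZZ14}, which led to the journal article~\cite{ZZ17}, reduces the number to twenty-one and keeps the same plan of proof. It is the simplest earlier proof that we know. Zhou~\cite{Zhou15} studies separations between the two languages and a partial translation by unfolding and shifting.

Several ingredients of our proof come from earlier work. Representing finite sets of ground atoms by domain elements is the idea of~\cite{ZZ13}, and rule (\ref{r5}) plays the part of their decoding rule, which rests on the shift of Ben-Eliyahu and Dechter~\cite{BD94}. If a set is replaced by its complement, read as a positive goal clause, the inference behind rule (\ref{r4}) is essentially a ground step of SLO-resolution~\cite{LMR92}. It is also dual to the case splitting used in model generation~\cite{MB88}. The use of compactness to obtain finite witnesses for minimality is standard. No theorem from these works is assumed above.

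What this paper adds is the translation and its direct verification. The normal program does not construct its names for sets. It guesses them and checks only the two inclusions (C2) and (C3), so names need be neither unique nor decodable as lists. Moreover, among the subsets of a minimal model, the dead ones are just the proper ones. The required stable model of the translation can therefore be written down at once, and no comparison of two fixed point constructions is needed.

\end{document}
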